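# On Kernel Regression with a Finitely Wide Convolutional Net

Claude

*Autonomous unpublished manuscript*

## Abstract

How many channels does a convolutional ReLU net need before training it amounts to kernel regression? Arora et al. (2019) proved such an equivalence for fully-connected nets with Gaussian weights and equal widths. Their theorem does not cover the Convolutional Neural Tangent Kernel (CNTK) used in their experiments.

This paper proves the equivalence for convolutional nets with shared weights, non-asymptotically and for infinite training time. With global average pooling, the number of channels needed is polynomial in the depth and only *polylogarithmic in the image size*. The weights above the first layer may have arbitrary sub-Gaussian distributions with mean zero and unit variance. The width needed for accuracy $\epsilon$ scales as $\epsilon^{-4}$ up to logarithms, and we give a matching lower bound. For a fixed non-degenerate architecture, we prove the same rate with residual layers and batch normalization.

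## 1 Introduction

When does an exact computation with an infinitely wide net describe a net that one can train? Jacot et al. (2018) showed that training at infinite width is governed by a fixed kernel, the Neural Tangent Kernel (NTK). Arora et al. (2019, Theorem 3.2) made this quantitative. They multiply the output of a fully-connected ReLU net by a small number $\kappa$ and train it to convergence. Its prediction is then within $\epsilon$ of kernel regression once the width is $\mathrm{poly}(1/\kappa,L,n,1/\lambda_0,\log(1/\delta))$. Here $L$ is the depth, $n$ the sample size, $\lambda_0$ the least eigenvalue of the kernel matrix, and $\delta$ the failure probability.

The kernel that performed best in their experiments belongs to a convolutional net with global average pooling (GAP). Their proof conditions each Gaussian weight matrix on its action in the forward pass and uses the randomness that remains. A filter acts on every patch of an image, so on a large image no randomness need remain. The conditioning identity also fails for uniform or $\pm1$ weights. This leads to the question:

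> *Does the equivalence survive weight sharing and non-Gaussian weights, even with far fewer channels than pixels?*

**Our contributions.** We show that it does (Theorem 3.2). For a GAP net with $q\times q$ filters and all layers trained, accuracy $\epsilon$ is reached with

$$m=\mathrm{poly}(L,q)\cdot\frac{(n/\lambda_0)^5}{\epsilon^4}$$

channels, up to logarithmic factors, one of which contains the image size. The theorem also covers fully-connected nets, convolutional nets without pooling, unequal widths and frozen layers. Its dependence on $\kappa$ and the width is optimal up to logarithms (Theorem 3.3). Section 4 treats residual layers and batch normalization, the two features that Arora et al. left open.

### 1.1 Notation

We write $\sigma(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The constants $C,c>0$, and those in $O(\cdot)$, may change between occurrences. Outside Section 4 and Appendix D, they depend only on the parameter $K_0$ of the initialization.

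## 2 Related Work

Du et al. (2019) and Allen-Zhu et al. (2019) proved that wide nets reach zero training loss, including convolutional variants whose width is polynomial in the number of pixels. We borrow two ideas from the latter paper: bounding products of layers on sparse vectors, and counting the neurons that change sign.

For trained fully-connected ReLU nets, Zhou et al. (2026), building on Xu and Zhu (2024), obtain error $m^{-1/6}$ with polynomial dependence on the depth. Their bound is uniform over inputs and does not use $\lambda_0$, but it grows with the training time. At initialization, Buchanan et al. (2021) obtain the rate $m^{-1/2}$ for Gaussian fully-connected nets, with better dependence on the depth than ours. Fast rates during training are known for smooth activations (Lee et al., 2019; Liu et al., 2020).

For general architectures, Yang (2020) and Yang and Littwin (2021) identify the kernel and the training dynamics. Golikov and Yang (2022) allow non-Gaussian weights when the nonlinearities are smooth. These results are limits at fixed depth, image size and number of steps. Agazzi et al. (2026) give rates for the forward pass, and the preprint [QTP] gives rates for the tangent kernel and finitely many training steps. Celli (2026) treats the forward pass with general weights. To our knowledge, none of this work gives a finite-width guarantee for a convolutional ReLU net at the end of training.

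## 3 Convolutional Neural Tangent Kernel

**The net.** Fix training inputs $x_1,\dots,x_n$ with labels $|y_i|\le1$, and a test input $x_{te}$. Layer $h\in[L+1]$ has $d_h$ channels and a finite set of positions, with $d_{L+1}=1$. A *site* is a pair consisting of an input and a position.

For a site $p$ of layer 1, let $\phi_p$ be the corresponding input patch, and assume $\|\phi_p\|\le1$. A filter of layer $h\ge2$ has $k_h$ taps. At site $p$, tap $\ell$ reads either a site $p_\ell$ of layer $h-1$ on the same input, or zero padding. Set

$$\phi_p=k_h^{-1/2}(g_{p_\ell})_{\ell\in[k_h]}\ \ (h\ge2),\qquad z_p=W^{(h)}\phi_p,\qquad g_p=\sqrt{2/d_h}\,\sigma(z_p).\tag{1}$$

The sites of layer $L+1$ are *output sites*, and $f(\theta,x)$ is the average of $z_o$ over the output sites $o$ of $x$. Put $\chi_h=1$ if layer $h$ is trained and $\chi_h=0$ otherwise. All gradients are taken in the trained weights.

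Let $m=\min_{h\le L}d_h$, let $N$ be the number of neurons (position–channel pairs), and put $\Lambda=\log(2nN/\delta)$. Let $\rho\ge1$ be such that each output site depends on at most $\rho m$ neurons of any one hidden layer.

Up to a constant factor in the output, (1) includes all three architectures of Arora et al. For equal widths and $P\times Q$ images, we can take:

| Architecture | Output layer | $\rho$ |
|---|---|---|
| Fully-connected | one position, one tap | $1$ |
| CNN with GAP | $PQ$ positions, one tap | $(qL)^2$ |
| CNN without pooling | one position, $PQ$ taps | $PQ$ |

**Initialization.** The entries of $\theta_0$ are independent, with mean $0$, variance $1$ and $\mathbb E\exp(w^2/K_0^2)\le2$. Nothing more is assumed above the first layer.

In the first layer the entries are i.i.d. and symmetric, and a row $w$ satisfies $\mathbb P[|\langle w,u\rangle|\le\tau]\le K_0\tau$ for all unit $u$ and all $\tau>0$. Any bounded density gives this last property for some $K_0$ (Rudelson and Vershynin, 2015).

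**The kernel.** For sites $p,p'$ of layer 1, put $\Sigma_{pp'}=\langle\phi_p,\phi_{p'}\rangle$, $T_{pp'}=0$ and $U_p=\langle w,\phi_p\rangle$, where $w$ is a first-layer row. In each higher layer, let $(U_p)$ be centered Gaussian with covariance $\Sigma$. For $p,p'$ in layer $h$, define

$$K_{pp'}=2\,\mathbb E[\sigma(U_p)\sigma(U_{p'})],\qquad \dot K_{pp'}=2\,\mathbb P[U_p>0,U_{p'}>0],\qquad \Theta_{pp'}=T_{pp'}+\chi_h\Sigma_{pp'},$$

$$\Sigma_{pp'}=\frac1{k_h}\sum_\ell K_{p_\ell p'_\ell},\qquad T_{pp'}=\frac1{k_h}\sum_\ell\dot K_{p_\ell p'_\ell}\Theta_{p_\ell p'_\ell}\qquad(h\ge2).$$

Padded terms are zero. Let $\Theta(x,x')$ and $\Sigma(x,x')$ be the averages of $\Theta_{oo'}$ and $\Sigma_{oo'}$ over the output sites of $x$ and $x'$. All these kernels are positive semidefinite by the Schur product theorem, and $\Theta(x,x)\le L+1$. With a Gaussian first layer, $\Theta$ is the NTK or CNTK of Arora et al., up to scale.

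Put $H^*=[\Theta(x_i,x_j)]$ and assume $\lambda_0=\lambda_{\min}(H^*)>0$. Write $\nu=\max\{1,n/\lambda_0\}$. The kernel regression predictor is

$$f_{ntk}(x)=(\Theta(x,x_1),\dots,\Theta(x,x_n))\,(H^*)^{-1}y.$$

**Training.** Let $\partial f(\theta,x)$ be the convex hull of the gradients that back-propagation can return when each neuron at zero is assigned any slope in $[0,1]$. Let $G_0(x)$ be the gradient at $\theta_0$ with slope $0$ at zero. A *gradient flow* for the squared loss is an absolutely continuous curve starting at $\theta_0$ such that, for almost every $t$,

$$\dot\theta=-\kappa\sum_i r_iG_i,\qquad r_i=\kappa f(\theta,x_i)-y_i,\qquad G_i\in\partial f(\theta,x_i).$$

The right side is upper semicontinuous with compact convex values, so solutions exist (Aubin and Cellina, 1984). Our results hold for all of them. The following chain rule is standard (Bolte and Pauwels, 2021).

**Lemma 3.1.** *For almost every $t$ and every $G\in\partial f(\theta(t),x)$,*
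$$\frac{d}{dt}\,\kappa f(\theta(t),x)=-\kappa^2\sum_i r_i\langle G,G_i\rangle .$$

*Proof.* An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds at each neuron, whichever slope is assigned at zero. ∎

The same chain rule bounds $\int\|\dot\theta\|^2$ by the initial loss, so solutions exist for all time.

**Theorem 3.1 (Convergence at initialization).** *If $m\ge CL^6\Lambda^7$, then with probability at least $1-\delta$, any two of the $n+1$ inputs satisfy*
$$|\langle G_0(x),G_0(x')\rangle-\Theta(x,x')|\le CL^4\Lambda^{7/2}/\sqrt m .$$

The proof is in Appendix A. There are two gains over Theorem 3.1 of Arora et al.

1. Weight sharing and non-Gaussian weights are allowed. The image size and the receptive field enter only through $\Lambda$.
2. Error $(L+1)\epsilon$ requires width $L^6/\epsilon^2$ in place of $L^6/\epsilon^4$, up to logarithms.

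**The trained net.** Write $f_{nn}(x)=\lim_{t\to\infty}\kappa f(\theta(t),x)$.

**Theorem 3.2 (Trained convolutional nets perform kernel regression).** *There is a constant $C$ such that the following holds with $\Gamma=(CL\rho\Lambda)^C$. Suppose $0<\kappa\le1$ and $\kappa\sqrt m\ge\Gamma\nu^2$. With probability at least $1-\delta$, every gradient flow converges, fits the training data, and satisfies*

$$|f_{nn}(x_{te})-f_{ntk}(x_{te})|\le C\kappa\sqrt{\nu' L\log(2/\delta)}+\frac{\Gamma\nu^{5/2}}{\kappa\sqrt m}.$$

*Here $\nu'=1$ if the output layer is trained, and $\nu'=\nu$ otherwise.*

For $\epsilon\le1$, take $\kappa=c\epsilon/\sqrt{\nu'L\log(2/\delta)}$. The error is then at most $\epsilon$ as soon as
$$m\ge\mathrm{poly}(L,\rho,\Lambda)\,\nu'\nu^5/\epsilon^4 .$$
The fully-connected Gaussian case recovers the theorem of Arora et al., apart from a factor $\sqrt L$ in the choice of $\kappa$. The perturbation lemmas used there lose a cube root, which leads to width $\epsilon^{-8}$.

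For GAP nets, $\rho$ does not involve the image, so the image size enters only through $\Lambda$ and the value of $\lambda_0$. Without pooling, our width is polynomial in the number of pixels.

Both terms in the bound are needed, even in the simplest case.

**Theorem 3.3 (Lower bound).** *Take a fully-connected net with $L=1$, Gaussian weights and both layers trained. Let the only training example be $e_1\in\mathbb R^2$, with label $1$. There is $c>0$ such that, whenever $1/(c\sqrt m)\le\kappa\le1$, some $x_{te}\in\{-e_1,e_2\}$ satisfies, with probability at least $1/2$,*
$$|f_{nn}(x_{te})-f_{ntk}(x_{te})|\ge c\Big(\kappa+\frac1{\kappa\sqrt m}\Big)\ge c\,m^{-1/4}.$$

The upper bounds rest on two ideas. At initialization, we recover the kernel from derivatives in independent random directions, as in the estimator of Hutchinson (1989). These derivatives obey a forward recursion in which no transposed weight matrix appears. A four-dimensional central limit theorem then replaces Gaussian conditioning, however many pixels there are.

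During training, we split the movement of the weights into a combination of initial gradients and a small remainder. The first part moves *every* neuron by about $1/(\kappa\sqrt m)$. This limits the number of sign changes, which in turn keeps the remainder small. Appendices B and C prove Theorems 3.2 and 3.3.

## 4 Residual Layers and Batch Normalization

In this section all hidden layers have $m$ channels. Let $\mathbf z_j=(z_{pj})_p$ list channel $j$ at all hidden sites. For $h\ge2$, replace the patch in (1) by

$$\phi_p=m^{-1/2}\big(\psi_p(\mathbf z_j)\big)_{j\in[m]}.$$

The map $\psi_p$ takes values in $\mathbb R^{k_h}$ and may read any sites below layer $h$, on any input. It is computed by a fixed finite circuit. Each node of the circuit applies either a ReLU or a function with bounded Lipschitz gradient. This allows residual sums and local average pooling. It also allows batch normalization over fixed batches,
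$$v\mapsto(v_p-\bar v)/\sqrt{\mathrm{var}(v)+\varepsilon_0},\qquad\varepsilon_0>0.$$

**Kernel formula.** Let $\mathbf U=(U_p)$ have independent blocks, one for each layer. The first layer is treated as before. Each higher block is centered Gaussian with covariance $\Sigma$, where

$$\Sigma_{pp'}=\mathbb E\langle\psi_p(\mathbf U),\psi_{p'}(\mathbf U)\rangle,\qquad T_{pp'}=\sum_{s,s'}\Theta_{ss'}\,\mathbb E\langle\partial_s\psi_p(\mathbf U),\partial_{s'}\psi_{p'}(\mathbf U)\rangle .$$

The sum runs over pairs of sites in a common lower layer, and again $\Theta_{pp'}=T_{pp'}+\chi_h\Sigma_{pp'}$.

Call the net *non-degenerate* if the argument $Y$ of each ReLU, evaluated at $\mathbf U$, satisfies $\mathbb P[|Y|\le\tau]=O(\tau)$. For example, in a pre-activation residual net with a Gaussian first layer, $Y$ is a batch-normalized coordinate of a Gaussian vector $v$. It is then enough that $\gamma=v_p-\bar v$ has positive variance. Indeed, let $v'$ be the part of $v$ independent of $\gamma$. For small $\tau$, the event $|Y|\le\tau$ forces $|\gamma|\le C\tau(1+\|v'\|)$, which has probability $O(\tau)$.

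**Theorem 4.1.** *Fix a non-degenerate net and data with $\lambda_0>0$. There is $C$, independent of $m,\kappa,\delta$, such that the following holds. If $0<\kappa\le1$ and $\kappa\sqrt m\ge C\Lambda^C$, then with probability at least $1-\delta$ every gradient flow converges and*
$$|f_{nn}(x_{te})-f_{ntk}(x_{te})|\le C\Lambda^C\Big(\kappa+\frac1{\kappa\sqrt m}\Big).$$

The proof is in Appendix D. We do not track how $C$ depends on the architecture or the data.

## 5 Conclusion

The CNTK with global average pooling describes trained nets whose number of channels is polylogarithmic in the image size. Above the first layer, the limit depends on the weights only through their mean and variance. It remains open whether the image size can be made logarithmic without pooling, and what the best exponents of $L$ and $n/\lambda_0$ are for convolutional nets.

## References

- A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
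- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
- A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*, 2024.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Programming*, 2021.
- S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
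- E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.
- P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- [QTP] Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.
- M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
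- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Xu, H. Zhu. Overparametrized multi-layer neural networks: uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. *JMLR*, 2024.
- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, E. Littwin. Tensor programs IIb: architectural universality of neural tangent kernel training dynamics. ICML, 2021.
- A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.
- J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

## A Proof of Theorem 3.1

### A.1 Conventions and Tools

Put $\eta=\Lambda^{5/2}/\sqrt m$. The width assumption makes $L^3\Lambda\eta$ at most a small constant. "With high probability" (w.h.p.) means outside an event of probability $e^{-10\Lambda}$ for each choice of the indices involved. We use at most $(2nN)^6$ such events, so together they fail with probability less than $\delta/2$. For the standard sub-Gaussian inequalities, see Vershynin (2018).

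We first normalize the net. Let $s_p^2=\Sigma_{pp}\le1$. Symmetry gives $K_{pp}=s_p^2$. A site with $s_p=0$ vanishes for every $\theta$, and we delete it. Divide $\phi_p,z_p,g_p$ by $s_p$, and divide $\Sigma,K,T,\Theta$ by $s_ps_{p'}$. By homogeneity, the input patches become unit vectors and

$$\phi_p=(c_{p\ell}\,g_{p_\ell})_\ell,\qquad c_{p\ell}=\frac{s_{p_\ell}}{\sqrt{k_h}\,s_p},\qquad\sum_\ell c_{p\ell}^2=1 .$$

Padded and deleted taps have $c_{p\ell}=0$. In the kernel recursion, the weights $1/k_h$ become $c_{p\ell}c_{p'\ell}$, which sum to at most $1$. The output becomes $\sum_o\omega_oz_o$, with $\omega_o\ge0$ and $\sum_o\omega_o\le1$. Hence it suffices to prove our estimates for individual output sites.

**Lemma A.1 (Zaitsev, 1987, Theorem 1.1, in the coupling form given by Strassen's theorem).** *Let $Y_i$ be finitely many independent centered vectors in $\mathbb R^k$. Suppose that for all $t,u\in\mathbb R^k$ and all integers $j\ge3$,*
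$$|\mathbb E\langle Y_i,t\rangle^2\langle Y_i,u\rangle^{j-2}|\le\tfrac12j!\,(\beta\|u\|)^{j-2}\,\mathbb E\langle Y_i,t\rangle^2 .$$
*For each $\lambda>0$, the sum can be coupled with a centered Gaussian $U$ of the same covariance so that $\mathbb P[\|\sum_i Y_i-U\|>\lambda]\le C_ke^{-\lambda/(C_k\beta)}$.*

Let $w$ be a row of weights and let $\|v_1\|_\infty,\dots,\|v_k\|_\infty\le\beta$. The vectors $w_i(v_{1i},\dots,v_{ki})$ satisfy the hypothesis with $C\sqrt k\,\beta$ in place of $\beta$. So for fixed $k$, the forms $\langle w,v_i\rangle$ are w.h.p. within $O(\beta\Lambda)$ of a Gaussian vector.

**Lemma A.2.** *Let $\beta\ge m^{-1/2}$. Let $v_1,\dots,v_4$ have norm at most $2$, with $\|v_1\|,\|v_2\|\ge1/2$. Put $S_i=\langle w,v_i\rangle$.*

*(a) Suppose all $\|v_i\|_\infty\le\beta$. Replacing $w$ by a standard Gaussian vector changes each of the following by $O(\beta\Lambda^2)$:*
$$\mathbb P[|S_1|\le\tau],\quad\|\sigma(S_1)\|_{L^2},\quad\|\sigma(S_1)-\sigma(S_2)\|_{L^2},\quad\mathbb P[S_1,S_2>0],\quad\mathbb E[\mathbf 1\{S_1,S_2>0\}S_3S_4].$$

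*(b) Suppose only that $\|v_1\|_\infty\le\beta$ and $\|v_3\|=1$. Then $2\,\mathbb E[\mathbf 1\{S_1>0\}S_3^2]\le1+C\sqrt\beta\,\Lambda^2$.*

*Proof.* (a) Couple $S$ with a Gaussian $U$ as above. Outside an event of probability $O(m^{-10})$, we have $\|S-U\|=O(\beta\Lambda)$ and $\|S\|,\|U\|=O(\sqrt\Lambda)$. The exceptional event is negligible by Cauchy–Schwarz. Since $U_1$ and $U_2$ have bounded densities, the indicators disagree with probability $O(\beta\Lambda)$. These facts give all five bounds.

(b) We may assume $\beta\le1/16$. Let $I=\{i:|v_{3i}|>\sqrt\beta\}$. Then $|I|\le1/\beta$, so $\|(v_1)_I\|\le\sqrt\beta$. Couple the parts of $S_1,S_3$ outside $I$ with Gaussians $U_1,U_3$, independently of $w_I$. W.h.p.,
$$S_1=U_1+O(\sqrt\beta\Lambda),\qquad S_3=U_3+\langle w_I,(v_3)_I\rangle+O(\sqrt\beta\Lambda).$$
Symmetry and independence give $2\,\mathbb E[\mathbf 1\{U_1>0\}(U_3+\langle w_I,(v_3)_I\rangle)^2]=1$. Now argue as in (a). ∎

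**Lemma A.3.** *Let $Y_1,\dots,Y_d$ be independent with sub-Gaussian norm $O(1)$, where $m\le d\le N$. Put $\hat v=\frac1d\sum_jY_j^2$ and $v=\mathbb E\hat v$. Then w.h.p. $|\sqrt{\hat v}-\sqrt v|=O(\eta)$.*

*Proof.* Truncate at $C\sqrt\Lambda$. W.h.p. this changes no $Y_j$, and it changes $\sqrt v$ by at most $1/m$. Bernstein's inequality gives $|\hat v-v|\le C(\gamma\sqrt v+\gamma^2)$ with $\gamma=\Lambda/\sqrt m$. This implies $|\sqrt{\hat v}-\sqrt v|\le C\gamma$. ∎

### A.2 The Forward Pass

From now on $\beta=C\sqrt{\Lambda/m}$, so that $\beta\Lambda^2=O(\eta)$.

**Lemma A.4.** *W.h.p., for sites $p,p'$ of any layer $h$:*

1. *$\|\phi_p\|=1+O(L\eta)$, and $\|\phi_p\|_\infty\le\beta$ if $h\ge2$.*
2. *$\|\phi_p-\phi_{p'}\|=\sqrt{2-2\Sigma_{pp'}}+O(L^2\eta)$.*
3. *If $h\le L$, then $\|g_p\|\le2$ and $\#\{j:|z_{pj}|\le\tau\}\le C\tau d_h$ for all $\tau\ge\eta$.*

*Proof.* We use induction on $h$ and condition on the layers below $h$.

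Lemmas A.2 and A.3 give $\|g_p\|=\|\phi_p\|+O(\eta)$. For $h=1$, symmetry replaces Lemma A.2. Also $|z_{pj}|\le C\sqrt\Lambda$ w.h.p. The squared norm of a patch is a convex combination of the $\|g_{p_\ell}\|^2$, so part 1 follows.

Next, $\mathbb P[|z_{pj}|\le\tau]\le C\tau$ for $\tau\ge\eta$, by Lemma A.2 or the first-layer assumption. Chernoff's bound at dyadic values of $\tau$ gives part 3.

For part 2, let $k(\varrho)=2\,\mathbb E[\sigma(U)\sigma(U')]$ for standard Gaussians of correlation $\varrho$. Its derivative $k'(\varrho)=1-\arccos(\varrho)/\pi$ is increasing and lies in $[0,1]$. Put $F(t)=\sqrt{2-2k(1-t^2/2)}$. Then
$$F(t)^2\ge t^2k'(1-t^2/2),\qquad F(t)F'(t)=t\,k'(1-t^2/2),$$
so $F$ is 1-Lipschitz.

Let $e_h$ be the largest error in part 2 at layer $h$. For $h\ge2$, apply Lemmas A.2 and A.3, and normalize $\phi_p,\phi_{p'}$ at a cost of $O(L\eta)$. Since $F(\sqrt{2-2\Sigma_{pp'}})=\sqrt{2-2K_{pp'}}$, we get
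$$\Big|\|g_p-g_{p'}\|-\sqrt{2-2K_{pp'}}\Big|\le e_h+O(L\eta).$$
For $h=1$ this follows directly from Lemma A.3.

Normalize the vectors $g$ at a further cost of $O(L\eta)$. The squared distance between two patches of the next layer is then
$$\sum_\ell(c_{p\ell}-c_{p'\ell})^2+\sum_\ell c_{p\ell}c_{p'\ell}\|g_{p_\ell}-g_{p'_\ell}\|^2 .$$
Replacing each $\|g_{p_\ell}-g_{p'_\ell}\|^2$ by $2-2K_{p_\ell p'_\ell}$ gives exactly $2-2\Sigma_{pp'}$. Minkowski's inequality therefore yields $e_{h+1}\le e_h+O(L\eta)$. ∎

Let $h\ge2$, and let $\alpha$ be the angle between $\phi_p$ and $\phi_{p'}$. Both $\alpha$ and $\arccos\Sigma_{pp'}$ lie in $[0,\pi/2]$, where an angle is a Lipschitz function of its chord. Hence

$$\langle\phi_p,\phi_{p'}\rangle=\Sigma_{pp'}+O(L^2\eta),\qquad1-\alpha/\pi=\dot K_{pp'}+O(L^2\eta).\tag{2}$$

### A.3 Derivatives in Random Directions

Let $V_1,\dots,V_m$ be independent standard Gaussian directions in weight space, independent of $\theta_0$. The derivatives along their trained coordinates satisfy $\dot\phi_p^i=0$ in layer 1, and

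$$\dot z_p^i=W^{(h)}\dot\phi_p^i+\chi_hV_i^{(h)}\phi_p,\qquad\dot g_p^i=\sqrt{2/d_h}\,\mathbf 1\{z_p>0\}\odot\dot z_p^i,\qquad\dot\phi_p^i=(c_{p\ell}\,\dot g^i_{p_\ell})_\ell,$$

where $\odot$ is the entrywise product.

**Lemma A.5.** *W.h.p., for all $i,i'$ and all sites $p,p'$ of a common layer,*
$$\|\dot\phi_p^i\|_\infty\le\sqrt L\beta,\qquad\langle\dot\phi_p^i,\phi_{p'}\rangle=O(L^{3/2}\eta),\qquad\langle\dot\phi_p^i,\dot\phi_{p'}^{i'}\rangle=\mathbf 1\{i=i'\}T_{pp'}+O(L^4\eta).$$

*Proof.* Let $b_h$ and $t_h$ be the largest errors in the last two estimates at layer $h$, so $b_1=t_1=0$. Assume the claim at layer $h$ and condition on the lower layers of $\theta_0$ and of the $V_i$.

Since $T_{pp}\le L$, we have $\|\dot\phi_p^i\|^2\le2L$. Thus $\dot z^i_{pj}$ has sub-Gaussian norm $O(\sqrt L)$, which gives the first estimate at layer $h+1$.

The channels are conditionally independent. By Bernstein's inequality, $\langle\dot g_p^i,g_{p'}\rangle$ and $\langle\dot g_p^i,\dot g_{p'}^{i'}\rangle$ are within $O(\sqrt L\eta)$ and $O(L\eta)$ of their conditional means. For $h=1$, these means are exactly $0$ and $\mathbf 1\{i=i'\}\dot K_{pp'}\Theta_{pp'}$. For $h\ge2$, Lemma A.2 shows that, up to errors of the same orders, they are

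$$(\dot\phi_p^i)^\top M\phi_{p'}\qquad\text{and}\qquad(\dot\phi_p^i)^\top M\dot\phi_{p'}^{i'}+\mathbf 1\{i=i'\}\chi_h(1-\alpha/\pi)\langle\phi_p,\phi_{p'}\rangle .$$

Here $u,u'$ are the unit vectors along $\phi_p,\phi_{p'}$, the vectors $e_\pm$ are the unit vectors along $u\pm u'$, and for standard Gaussian $\xi$,

$$M=2\,\mathbb E\big[\mathbf 1\{\langle\xi,u\rangle,\langle\xi,u'\rangle>0\}\,\xi\xi^\top\big]=\Big(1-\frac\alpha\pi\Big)I+\frac{\sin\alpha}\pi\big(e_+e_+^\top-e_-e_-^\top\big).\tag{3}$$

This identity follows by integration in polar coordinates; see also Hand and Voroninski (2018). Its last term is zero when $\alpha=0$.

We have $Mu'=(1-\alpha/\pi)u'+(\sin\alpha/\pi)u$, and the two coefficients sum to at most $1$. Therefore
$$b_{h+1}\le(1+CL\eta)b_h+C\sqrt L\eta,$$
which gives $b_h=O(L^{3/2}\eta)$.

Since $\sin\alpha\le\|u\pm u'\|$, we also have $\sin\alpha\,|\langle e_\pm,\dot\phi_p^i\rangle|\le Cb_h$. So the last term of (3) contributes $O(\sqrt Lb_h)$ to the second mean. Together with (2), this gives $t_{h+1}\le t_h+CL^3\eta$. ∎

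*Proof of Theorem 3.1.* Let $\bar G_o$ be the hidden-layer part of $\nabla z_o$, and let $w$ be the row $W^{(L+1)}$. Then $\langle\bar G_o,V_i\rangle=\langle w,\dot\phi_o^i\rangle$, so

$$Y_{oo'}:=\frac1m\sum_i\langle\bar G_o,V_i\rangle\langle\bar G_{o'},V_i\rangle=w^\top Aw,\qquad A=\frac1m\sum_i\dot\phi_o^i(\dot\phi_{o'}^i)^\top .$$

The matrix $A$ is independent of $w$. By Lemma A.5, $\operatorname{tr}A=T_{oo'}+O(L^4\eta)$ and

$$\|A\|_F^2=\frac1{m^2}\sum_{i,i'}\langle\dot\phi_o^i,\dot\phi_o^{i'}\rangle\langle\dot\phi_{o'}^i,\dot\phi_{o'}^{i'}\rangle\le\frac{4L^2}m+O(L^8\eta^2).$$

The Hanson–Wright inequality gives $|w^\top Aw-\operatorname{tr}A|\le C\Lambda\|A\|_F$ w.h.p. Hence $Y_{oo'}=T_{oo'}+O(L^4\Lambda\eta)$.

Now condition on $\theta_0$ instead. Bernstein's inequality over the $V_i$ gives
$$Y_{oo'}=\langle\bar G_o,\bar G_{o'}\rangle+O(\eta\|\bar G_o\|\|\bar G_{o'}\|).$$
The case $o=o'$ shows that $\|\bar G_o\|^2=O(L)$. Thus $\langle\bar G_o,\bar G_{o'}\rangle=T_{oo'}+O(L^4\Lambda\eta)$. The output layer contributes $\chi_{L+1}\langle\phi_o,\phi_{o'}\rangle$, which is controlled by (2). ∎

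## B Proof of Theorem 3.2

We write $A\lesssim B$ for $A\le(CL\rho\Lambda)^CB$. We will choose $\Gamma_1$, then $\Gamma_2$, then $\Gamma$. Each has the form $(CL\rho\Lambda)^C$ and is large compared with the factors fixed before it. Note that $m\ge\Gamma^2$.

### B.1 Estimates at Initialization

Fix an output site $o$. Stack the hidden neurons on which it depends into one vector $z(\theta)$, of length at most $L\rho m$. Then

$$z(\theta)=B(\theta)+X_\theta\,\sigma(z(\theta)),\qquad z_o(\theta)=\langle a(\theta),\sigma(z(\theta))\rangle .\tag{4}$$

Here $B(\theta)$ is the first layer, and $X_\theta=X(\theta)$ is given by
$$(X(\theta)\xi)_p=\sqrt{2/d_{h-1}}\,W^{(h)}\xi_{[p]},\qquad\xi_{[p]}=(c_{p\ell}\,\xi_{p_\ell})_\ell .$$
The maps $B,X,a$ are linear in the weights. Each layer contains at most $\rho$ of the stacked sites, and $\|\xi_{[p]}\|\le\max_\ell\|\xi_{p_\ell}\|$. Therefore

$$\|B(u)\|\lesssim\|u\|,\qquad\|X(u)\|+\|a(u)\|\lesssim\|u\|/\sqrt m .\tag{5}$$

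Write $z,X_0,a_0$ for the values at $\theta_0$. Lemma A.4 gives $\|\sigma(z)\|\lesssim\sqrt m$. Let $D=\operatorname{diag}\mathbf 1\{z>0\}$ and $J=X_0(I-DX_0)^{-1}$. The inverse exists because $X_0$ is strictly block triangular.

**Lemma B.1.** *W.h.p., $\|J_{SS}\|\lesssim\sqrt{|S|/m}$ simultaneously for all sets $S$ of coordinates.*

*Proof.* Fix unit vectors $u,v$, each supported in one layer. We may assume that $u$ lies above $v$, since otherwise $\langle u,Jv\rangle=0$. Let $\xi=(I-DX_0)^{-1}v$, and put $\mu_h=\max_p\|\xi_p\|^2/d_h$, where $p$ ranges over layer $h$.

In the layer of $v$ we have $\mu_h\le1/m$. Above it,
$$\frac{\|\xi_p\|^2}{d_h}=\frac1{d_{h-1}}\cdot\frac2{d_h}\sum_j\mathbf 1\{\langle w_j,\phi_p\rangle>0\}\langle w_j,\xi_{[p]}\rangle^2,$$
where the $w_j$ are the rows of $W^{(h)}$. Condition on the lower layers, and suppose that $\phi_p$ satisfies Lemma A.4(1). By Lemma A.2(b), the mean of this expression is at most $(1+\frac1{2L})\mu_{h-1}$. By Bernstein's inequality, it exceeds $(1+\frac1L)\mu_{h-1}$ with probability at most $e^{-cm/L^2}$. Outside these events, all $\mu_h\le3/m$.

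If $u$ lies in layer $h$, then $\langle u,Jv\rangle=\langle u,X_0\xi\rangle$ is a linear form in $W^{(h)}$. Its coefficients depend only on lower layers. Their norm is at most $\sqrt{2\mu_{h-1}}\sum_p\|u_p\|\le\sqrt{6\rho/m}$. Writing $\mathcal F$ for the event in Lemma A.4(1), we obtain

$$\mathbb P\big[\mathcal F,\ |\langle u,Jv\rangle|>C\sqrt{\rho t/m}\big]\le2e^{-t}+Ne^{-cm/L^2}.$$

Let $s_0=\lfloor c'm/(L^2\Lambda)\rfloor$ with $c'$ small. For each $s\le s_0$, take $t=Cs\Lambda$. Take a union bound over supports of size at most $s$ and over $1/4$-nets of their unit spheres, which involves at most $(9N)^{2s}$ pairs. This gives $\|J_{S'S''}\|\le C\sqrt{\rho s\Lambda/m}$ whenever $S'$ and $S''$ each lie in one layer and have size at most $s$.

Any set $S$ splits into $O(L^3\rho\Lambda)$ such pieces, each of size at most $\min\{|S|,s_0\}$. Summing over pairs of pieces proves the lemma. ∎

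In particular $\|J\|\lesssim1$. The nonzero blocks of $X_0$ are blocks of $J$, so $\|X_0\|\lesssim1$. The derivative of $z$ in a trained direction $u$ is

$$\mathcal T_ou=(I-X_0D)^{-1}\big(B(u)+X(u)\sigma(z)\big).$$

Since $(I-X_0D)^{-1}=I+JD$, we have $\|\mathcal T_o\|\lesssim1$. Likewise $(I-DX_0)^{-1}=I+DJ$ has norm $\lesssim1$. Define

$$b^\top=a_0^\top(I-DX_0)^{-1},\qquad\|u\|_*=\max\Big\{\|u\|,\ \sqrt m\max_o\|\mathcal T_ou\|_\infty\Big\}.$$

To first order, a direction $u$ moves no neuron by more than $\|u\|_*/\sqrt m$.

**Lemma B.2.** *W.h.p., $\|a_0\|_\infty+\|b\|_\infty\lesssim m^{-1/2}$, and $\|G_0(x)\|_*\lesssim1$ for each input $x$.*

*Proof.* Suppose $\xi$ depends only on the hidden weights. Then $\langle a_0,\xi\rangle$ is a linear form in the independent row $W^{(L+1)}$, so by (5), w.h.p. $|\langle a_0,\xi\rangle|\lesssim\|\xi\|/\sqrt m$. Taking for $\xi$ the columns of $I$ and of $(I-DX_0)^{-1}$ proves the first claim.

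Let $t_j$ be row $j$ of $\mathcal T_o$. It depends only on the hidden weights and has no output-layer component. So
$$(\mathcal T_o\nabla z_{o'})_j=\langle\nabla z_{o'},t_j\rangle=\langle a_0',D'\mathcal T_{o'}t_j\rangle,$$
where the primes refer to the site $o'$. By the same bound, this has absolute value $\lesssim m^{-1/2}$. Finally, $\|G_0(x)\|\lesssim1$ by Theorem 3.1. ∎

### B.2 Perturbation of the Gradient

The next lemma is deterministic on the events above. The factors hidden in its conclusion do not depend on $\Gamma_1$.

**Lemma B.3.** *Let $\eta\le\tau\le1/\Gamma_1$ and $R=\tau\sqrt m/\Gamma_1$. Suppose $\theta=\theta_0+v+e$, with $\|v\|_*\le R$ and $\|e\|\le R\sqrt\tau$. Then for each input $x$, each $G\in\partial f(\theta,x)$ and each $u$,*
$$\|G-G_0(x)\|\lesssim\sqrt\tau,\qquad|\langle G-G_0(x),u\rangle|\lesssim\tau\|u\|_* .$$

*Proof.* By convexity it suffices to treat one back-propagated gradient $G$ of one $z_o$. Write $\mathcal T=\mathcal T_o$ and $\Delta=v+e$. By (5), $\|X(\Delta)\|+\|a(\Delta)\|\lesssim\tau$.

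*Step 1: a linear estimate.* Let $\tilde D=D+E$ be diagonal with entries in $[0,1]$, where $E$ is supported on a set $S$ with $|S|\lesssim\tau m$. We use only the following two properties of $\tilde D$.

- (i) Each row and column of $E$ has absolute sum $O(1)$, and $\sum_{j,k}|E_{jk}|\lesssim\tau m$.
- (ii) $\|(I-X_\theta\tilde D)^{-1}\|\lesssim1$.

Property (i) is immediate. It implies $\|E\xi\|+\|E^\top\xi\|\lesssim\sqrt{\tau m}\,\|\xi\|_\infty$ for every $\xi$.

For (ii), suppose $\xi=\zeta+X_0\tilde D\xi$. Then $\xi=(I+JD)\zeta+JE\xi$. Lemma B.1 gives $\|J_{SS}\|\le1/2$ for large $\Gamma_1$. Restricting the equation to $S$ gives $\|\xi_S\|\lesssim\|\zeta\|$, and hence $\|\xi\|\lesssim\|\zeta\|$. A Neumann series absorbs the remaining term $X(\Delta)\tilde D$.

Now suppose that
$$\xi=B(u)+X(u)\sigma(z)+\zeta+X_\theta\tilde D\xi,\qquad\|\zeta\|\lesssim\tau\|u\|.\tag{6}$$
Subtracting the equation for $\mathcal Tu$ gives
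$$(I-X_\theta\tilde D)(\xi-\mathcal Tu)=\zeta+X(\Delta)\tilde D\mathcal Tu+X_0E\mathcal Tu.$$
By (ii),
$$\|\xi-\mathcal Tu\|\lesssim\tau\|u\|+\|E\mathcal Tu\|.\tag{7}$$

*Step 2: few neurons change sign.* Let $\xi=z(\theta)-z$ and $S=\{j:|z_j|\le|\xi_j|\}$. Assume for the moment that
$$\|\xi-\mathcal Tv\|\le\tau^{3/2}\sqrt m.\tag{8}$$
Since $\|\mathcal Tv\|_\infty\le\tau$, each $j\in S$ has $|z_j|\le2\tau$ or $|(\xi-\mathcal Tv)_j|>\tau$. Lemma A.4(3) and (8) give $|S|\lesssim\tau m$.

Write $\sigma(z+\xi)-\sigma(z)=\tilde D\xi$, where $\tilde D$ is diagonal, has entries in $[0,1]$ and equals $D$ off $S$. By (4), $\xi$ solves (6) with $u=\Delta$ and $\zeta=0$. So (7) gives
$$\|\xi-\mathcal Tv\|\lesssim\|e\|+\tau R+\|E\mathcal Tv\|\lesssim R\sqrt\tau=\tau^{3/2}\sqrt m/\Gamma_1 .$$

For large $\Gamma_1$, (8) therefore implies itself with an extra factor $1/2$. This applies to $(sv,se)$ for every $s\in[0,1]$. The left side of (8) is continuous in $s$ and vanishes at $s=0$. Hence (8) holds, $|S|\lesssim\tau m$, and $\|\xi\|\lesssim R$.

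*Step 3: the gradient.* Now let $\tilde D=D+E$ hold the slopes that define $G$. Again $E$ is supported on $S$. Put $\Delta\sigma=\sigma(z+\xi)-\sigma(z)$, so that $\|\Delta\sigma\|\lesssim R$.

The derivative $\dot z$ at $\theta$ in direction $u$ solves (6) with $\zeta=X(u)\Delta\sigma$. By (7) and (i),
$$\|\dot z-\mathcal Tu\|\lesssim\min\{\|u\|,\sqrt\tau\|u\|_*\}.\tag{9}$$
Put $w=\tilde D\dot z-D\mathcal Tu$. Then
$$\langle G-\nabla z_o(\theta_0),u\rangle=\langle a(u),\Delta\sigma\rangle+\langle a(\Delta),\tilde D\dot z\rangle+\langle a_0,w\rangle .$$
The first two terms have size $\lesssim\tau\|u\|$.

For the third, we have $w=E\dot z+D(\dot z-\mathcal Tu)$ and $\dot z-\mathcal Tu=\zeta+X(\Delta)\tilde D\dot z+X_0w$. Hence
$$(I-DX_0)w=E\dot z+D\big(\zeta+X(\Delta)\tilde D\dot z\big).$$
Pair this with $b$ and use $\|b\|\lesssim1$. Up to an error $\lesssim\tau\|u\|$, the term $\langle a_0,w\rangle$ equals
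$$\langle b,E\mathcal Tu\rangle+\langle E^\top b,\dot z-\mathcal Tu\rangle .$$
By (i) and Lemma B.2, $\|E^\top b\|\lesssim\sqrt\tau$ and $|\langle b,E\mathcal Tu\rangle|\lesssim\tau\|u\|_*$. With (9), the last display has size $\lesssim\min\{\sqrt\tau\|u\|,\tau\|u\|_*\}$. ∎

Let $G\in\partial f(\theta,x)$ and $G'\in\partial f(\theta,x')$, and expand $\langle G,G'\rangle$ around the initial gradients. The two cross terms have size $\lesssim\tau$ because $\|G_0\|_*\lesssim1$. The quadratic term has size $\lesssim\sqrt\tau\cdot\sqrt\tau$. With Theorem 3.1, the hypotheses of Lemma B.3 therefore imply

$$|\langle G,G'\rangle-\Theta(x,x')|\lesssim\tau.\tag{10}$$

### B.3 From the Kernel to the Prediction

*Proof of Theorem 3.2.* W.h.p. $|f(\theta_0,x_i)|\le C\sqrt\Lambda$, so $\|r(0)\|\le C\sqrt{n\Lambda}$. Put
$$A=C\sqrt\Lambda\,\nu/\kappa,\qquad R=\Gamma_2A,\qquad\tau=\Gamma_1R/\sqrt m .$$
For large $\Gamma_2$ we have $\tau\ge\eta$. The width assumption gives $\nu\tau\le C\sqrt\Lambda\,\Gamma_1\Gamma_2/\Gamma$. So for large $\Gamma$, we have $\tau\le1/\Gamma_1$ and the error in (10) is at most $\lambda_0/(2n)$.

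Write $\theta(t)=\theta_0+v(t)+e(t)$, where
$$v(t)=-\kappa\sum_i\int_0^tr_i\,G_0(x_i),\qquad e(t)=-\kappa\sum_i\int_0^tr_i\,\big(G_i-G_0(x_i)\big).$$
As long as $\|v\|_*\le R$ and $\|e\|\le R\sqrt\tau$, the matrix $[\langle G_i,G_j\rangle]$ has least eigenvalue at least $\lambda_0/2$. Lemma 3.1 then gives
$$\|r(t)\|\le e^{-\kappa^2\lambda_0t/2}\|r(0)\|,\qquad\kappa\int_0^t\|r\|_1\le A .$$
By Lemmas B.2 and B.3, $\|v\|_*\lesssim A$ and $\|e\|\lesssim A\sqrt\tau$, with factors independent of $\Gamma_2$. For large $\Gamma_2$ these are at most half the assumed bounds. By continuity, the bounds hold for all $t$. Thus $r\to0$, and $\theta(t)$ converges because its path has finite length.

Put $\alpha_i=-\kappa^2\int_0^\infty r_i$. Integrating Lemma 3.1 and using (10), we get for each input $x$
$$f_{nn}(x)=\kappa f(\theta_0,x)+\sum_i\Theta(x,x_i)\alpha_i+\mathrm{err}(x),\qquad|\mathrm{err}(x)|\lesssim\kappa A\tau\lesssim\frac{\nu^2}{\kappa\sqrt m}.$$

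Let $k=(\Theta(x_{te},x_i))_i$. Let $\gamma$ be the vector indexed by the $n+1$ inputs that equals $1$ at $x_{te}$ and $-(H^*)^{-1}k$ on the training inputs. Then $\sum_x\gamma_x\Theta(x,x_i)=0$ for each $i$. Positive semidefiniteness gives $k^\top(H^*)^{-1}k\le\Theta(x_{te},x_{te})\le L+1$. Hence $\gamma^\top\Theta\gamma\le L+1$ and $\|\gamma\|_1\le C\sqrt{L\nu}$. Since $f_{nn}(x_i)=y_i$,

$$f_{nn}(x_{te})-f_{ntk}(x_{te})=\kappa\sum_x\gamma_xf(\theta_0,x)+\sum_x\gamma_x\,\mathrm{err}(x).$$

The second sum has size $\lesssim\nu^{5/2}/(\kappa\sqrt m)$.

The first sum is a linear form in $W^{(L+1)}$. By (2), its coefficient vector has squared norm
$$\gamma^\top\Sigma\gamma+O(\|\gamma\|_1^2L^2\eta)\le\gamma^\top\Sigma\gamma+1.$$
If the output layer is trained, then $\Sigma\preceq\Theta$, so $\gamma^\top\Sigma\gamma\le L+1$. In every case $\gamma^\top\Sigma\gamma\le\|\gamma\|_1^2\le CL\nu$. A sub-Gaussian tail bound at level $\delta/2$ completes the proof. ∎

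## C Proof of Theorem 3.3

Let neuron $j$ have incoming weights $(u_j,v_j)$ and outgoing weight $a_j$. We have $\Theta(e_1,e_1)=2$, $\Theta(-e_1,e_1)=0$ and $\Theta(e_2,e_1)=1/\pi$. So $f_{ntk}(-e_1)=0$ and $f_{ntk}(e_2)=1/(2\pi)$.

Put $\varsigma=1/(\kappa\sqrt{2m})$ and fix a small constant $c_0$. For small $c$, the hypothesis makes $m$ large and $\varsigma\le c_0$.

*Case 1: $\kappa\ge c_0\varsigma$.* A neuron with $u_j<0$ does not move, and no other neuron can enter that region. Thus $f_{nn}(-e_1)=\kappa f(\theta_0,-e_1)$. By the central limit theorem, $f(\theta_0,-e_1)$ tends in law to a standard Gaussian. So the error is at least $\kappa/2$ with probability at least $1/2$.

*Case 2: $\kappa<c_0\varsigma$.* By Lemma 3.1 the residual keeps its sign. When it is negative, change time to $s=-\kappa\sqrt{2/m}\int_0^t r$. The weights $v_j$ never move. A neuron with initial values $u>0$ and $a$ follows
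$$u(s)=u\cosh s+a\sinh s,\qquad a(s)=u\sinh s+a\cosh s$$
until $u(s)=0$. At that moment $a(s)<0$, so the neuron stays there.

The predictions at $e_1$ and $e_2$ are $\hat F_1(s)/\varsigma$ and $\hat F_2(s)/\varsigma$, where
$$\hat F_1(s)=\frac1m\sum_ja_j(s)\sigma(u_j(s)),\qquad\hat F_2(s)=\frac1m\sum_ja_j(s)\sigma(v_j).$$
Let $F_1,F_2$ be their means. Formula (3), with $\tan\alpha=\tanh s$, gives
$$F_1(s)=\frac12\Big(1-\frac\alpha\pi\Big)\sinh2s+\frac{\sinh^2s}{2\pi}=s-\frac{s^2}{2\pi}+O(s^3).$$
Also $F_2(0)=0$ and
$$F_2'(s)=\frac1{\sqrt{2\pi}}\,\mathbb E\big[\mathbf 1\{u>0\}\,\sigma(u\cosh s+a\sinh s)\big]=\frac1{2\pi}+O(s^2).$$

On $[0,1]$, the summands and their derivatives have bounded variance. Hence
$$\mathbb E\sup_{s\le1}|\hat F_i-F_i|\le\mathbb E|\hat F_i(0)|+\int_0^1\mathbb E|\hat F_i'-F_i'|\le C/\sqrt m .$$
With probability at least $1/2$, both suprema are $O(m^{-1/2})=O(\kappa\varsigma)$.

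On this event $\hat F_1(0)<\varsigma<\hat F_1(2\varsigma)$. So the residual is negative, and $s$ increases to the first root $s_\infty$ of $\hat F_1=\varsigma$. It follows that
$$s_\infty=\varsigma+\frac{\varsigma^2}{2\pi}+O(\varsigma^3+\kappa\varsigma),\qquad f_{nn}(e_2)=\frac1{2\pi}+\frac\varsigma{4\pi^2}+O(\varsigma^2+\kappa).$$
For small $c_0$, the error is at least $\varsigma/(8\pi^2)$.

In both cases the error is at least a constant multiple of $\kappa+\varsigma$. ∎

## D Proof of Theorem 4.1

Constants may now depend on everything except $m,\kappa,\delta$. We write $\varepsilon_m$ for any quantity bounded by $C\Lambda^C/\sqrt m$, and $\lesssim$ hides a factor $C\Lambda^C$.

### D.1 Initialization

We couple the net to its limit one layer at a time, as Basteri and Trevisan (2024) do for the forward pass. Fix two distinct directions $V_i,V_{i'}$ from Section A.3. Let $\dot{\mathbf z}_j$ list the derivatives of $\mathbf z_j$ along both. We claim that on an enlarged probability space, w.h.p., for all $j$ and $h\le L$,

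$$\mathbf z_j^{(h)}=\mathbf U_j^{(h)}+\varepsilon_m,\qquad\dot{\mathbf z}_j^{(h)}=A_h\mathbf N_j^{(h)}+\varepsilon_m,\qquad A_hA_h^\top=I_2\otimes\Theta^{(h)}+\varepsilon_m.\tag{11}$$

The superscript selects the sites of layer $h$. The $\mathbf U_j$ are copies of $\mathbf U$, the $\mathbf N_j^{(h)}$ are standard Gaussian vectors, and all of these are independent. The matrix $A_h$ is random but common to all $j$. For $h=1$ the claim holds with no error.

Assume (11) below layer $h$. All node values are Lipschitz functions of the site values. Non-degeneracy and Chernoff's bound therefore give, for the circuits that read only these layers,

$$\#\{j:\text{some ReLU argument in channel }j\text{ has modulus}\le\tau\}\le C\tau m\qquad(\tau\ge C\Lambda^C/\sqrt m).\tag{12}$$

Hence, for $p$ in layer $h$, we have $\nabla\psi_p(\mathbf z_j)=\nabla\psi_p(\mathbf U_j)+\varepsilon_m$ in all but $m\varepsilon_m$ channels. Each exceptional channel contributes $\lesssim1/m$ to an inner product of patches or their derivatives.

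Substitute (11) into these inner products. Up to $\varepsilon_m$, they become polynomials of degree at most two in the entries of $A_1,\dots,A_{h-1}$, which are bounded. The coefficients are averages of $m$ i.i.d. sub-exponential variables. Bernstein's inequality, applied to the coefficients, gives

$$\langle\phi_p,\phi_{p'}\rangle=\Sigma_{pp'}+\varepsilon_m,\quad\langle\dot\phi_p^i,\phi_{p'}\rangle=\varepsilon_m,\quad\langle\dot\phi_p^i,\dot\phi_{p'}^{i}\rangle=T_{pp'}+\varepsilon_m,\quad\langle\dot\phi_p^i,\dot\phi_{p'}^{i'}\rangle=\varepsilon_m,\tag{13}$$

and the same with $i,i'$ exchanged. All these vectors have entries of size $\varepsilon_m$. This argument also applies at $h=L+1$.

Suppose $h\le L$. Let $\Phi$ have columns $\phi_p$, and let $\bar\Phi$ be the same matrix computed from the $\mathbf U_j$. Almost surely $\bar\Phi$ vanishes on the null space of $\Sigma^{(h)}$, and w.h.p. $\bar\Phi^\top\bar\Phi=\Sigma^{(h)}+\varepsilon_m$. Taking the inverse on the range of $\Sigma^{(h)}$, put
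$$\Phi_*=\bar\Phi(\bar\Phi^\top\bar\Phi)^{-1/2}(\Sigma^{(h)})^{1/2}.$$
Then $\Phi_*^\top\Phi_*=\Sigma^{(h)}$ and $\|\Phi_*-\Phi\|=\varepsilon_m$. In particular, w.h.p. $\mathbf z_j^{(h)}=\Phi_*^\top w_j+\varepsilon_m$.

Condition on the lower layers and apply Lemma A.1 independently in each channel. It couples $(\Phi_*^\top w_j,\dot{\mathbf z}_j^{(h)})$, to within $\varepsilon_m$, with a Gaussian pair $(\mathbf U_j^{(h)},\dot{\mathbf U}_j)$. The first component has covariance exactly $\Sigma^{(h)}$. By (13), the second has covariance $I_2\otimes\Theta^{(h)}+\varepsilon_m$, and the cross-covariance is $\varepsilon_m$.

Regress $\dot{\mathbf U}_j$ on $\mathbf U_j^{(h)}$. The coefficient is $\varepsilon_m$, and the independent residual can be written as $A_h\mathbf N_j^{(h)}$. This gives (11) at layer $h$. If an earlier estimate has failed, we draw $\mathbf U_j^{(h)}$ and $\mathbf N_j^{(h)}$ afresh instead. Their conditional law then never depends on the past, which gives the required independence.

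Statement (13) involves only the original variables, so we may take a union bound over $i,i'$. The Hanson–Wright argument at the end of Appendix A now gives $\langle G_0(x),G_0(x')\rangle=\Theta(x,x')+\varepsilon_m$.

### D.2 Training

Stack all hidden sites and all circuit nodes, in all channels, into a vector $z$ of length $O(m)$. Let $\Psi$ keep each site coordinate, and replace each node coordinate by that node's function of its arguments. Then (4) and (5) hold with $\Psi$ in place of $\sigma$ and with $X_\theta=X(\theta)+\Pi$, where $\Pi$ is the projection onto the node coordinates. The map $\Psi$ is Lipschitz, and $\|\Psi(z)\|\lesssim\sqrt m$ by (11).

Let $D$ be the Jacobian of $\Psi$ at initialization. In the proof of Lemma B.3, take for $\tilde D$ the average Jacobian along the segment from $z$ to $z+\xi$ in Step 2, and the back-propagated Jacobian in Step 3. Take for $\eta$ the threshold in (12). It remains to check properties (i) and (ii).

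For (ii), w.h.p. $\|W^{(h)}\|\le C\sqrt m$ for $h\ge2$, so $\|X_\theta\tilde D\|\lesssim1$. In the order of evaluation, $X_\theta\tilde D$ is strictly block triangular with a bounded number of blocks. Its Neumann series is therefore finite, and (ii) follows. The same bound at $\theta_0$ controls $\mathcal T_o$ and $(I-DX_0)^{-1}$, so the proof of Lemma B.2 applies.

For (i), the matrix $E=\tilde D-D$ is block diagonal over the channels, with blocks of bounded size and bounded entries. Its ReLU rows vanish unless the argument lies in $S$. Under (8), the count in Step 2, with (12) in place of Lemma A.4(3), shows that there are $\lesssim\tau m$ such rows. The other nodes have Lipschitz gradients, so their rows contribute at most
$$C\|\xi\|_1\le C\|\mathcal Tv\|_1+C\sqrt m\,\|\xi-\mathcal Tv\|\lesssim\tau m$$
to $\sum_{j,k}|E_{jk}|$. This proves (i).

Hence Lemma B.3 and (10) hold. The argument of Section B.3 now proves the theorem, with (13) in place of (2), and with $\nu$ and the kernel values absorbed into the constants. ∎
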